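# Probability of Positivity and Density of Minima in Anisotropic Gaussian Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the probability $P$ that a centered Gaussian real symmetric $N\times N$ matrix is positive definite, without assuming rotational invariance. If the values of its quadratic form are nonnegatively correlated and $P>0$, then $P$ is at least the GOE value, for every $N$. For the Hessian of any smooth stationary Gaussian field with nondegenerate gradient we prove $P\ge e^{-2N}$, and we show that the fraction of stationary points which are minima lies between $0.279^N$ and $0.658^N$. These last bounds come from two-sided bounds on the densities of minima and of stationary points, each with an optimal exponent. The rate $P=e^{-2N+o(N)}$ holds if and only if an explicit affine invariant of the covariance tends to zero. In that case the fraction of minima is $e^{-N+o(N)}$, and the normalized Hessian at a minimum has a shifted semi-circular spectrum. We also prove exponential lower bounds on the fraction of minima for Gaussian landscapes whose induced metric has nonnegative sectional curvature, and for sums of cosines with independent uniform phases.

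## I. Introduction

The fraction of stationary points that are local minima is a basic quantity of a high-dimensional random landscape. Aazami and Easther [1] modelled the Hessian by a matrix from the Gaussian orthogonal ensemble (GOE). Dean and Majumdar [2] computed the probability that such a matrix is positive definite,
$$P_N^{\rm GOE}=\exp\left[-\tfrac14(\ln 3)N^2+o(N^2)\right],$$
and found that the conditioned density of states diverges like $\lambda^{-1/2}$ at zero. They also noted that Hessians of Gaussian fields behave differently. For a stationary *isotropic* field the fraction of minima is $e^{-N+o(N)}$ [3], and the Hessian at a given point is positive definite with probability $e^{-2N+o(N)}$ [4].

These computations use rotational invariance to reduce the problem to a Coulomb gas, as does most work on landscape complexity [5]. Extensions cover linear images of isotropic fields [6] and particular structured models such as the elastic manifold [7]. Easther, Guth and Masoumi [8] suggested on topological grounds that a nearly binomial index distribution, and so a merely exponential rarity of minima, holds more widely. For a general covariance, however, the joint law of the eigenvalues is not explicit. We obtain bounds that do not need it.

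Let $H$ be a centered Gaussian real symmetric $N\times N$ matrix, and write $H(x,y)=x^THy$. We call $H$ *nondegenerate* if no fixed $x\neq0$ satisfies $Hx=0$ almost surely. Put
$$P={\rm Prob}[H>0],\qquad Z_k=E\big[\,|\det H|\,;\ H\text{ has exactly }k\text{ negative eigenvalues}\big],\qquad Z=E|\det H| .$$
Suppose $\phi$ is a smooth centered Gaussian field whose gradient has invertible covariance $\Lambda$, and $H$ is its Hessian at a point, conditioned on $\nabla\phi=0$ there. The Kac–Rice formula [9] gives the mean density of stationary points of index $k$ as
$$n_k=(2\pi)^{-N/2}(\det\Lambda)^{-1/2}Z_k. \tag{1}$$
The fraction of minima is therefore $Z_0/Z$.

Our basic hypothesis is that, for some $c\in[0,1]$,
$$E[H(x,x)H(y,y)]\ \ge\ c\,E[H(x,y)^2]\qquad\text{for all }x,y\in\mathbb R^N. \tag{2}$$
For $N\ge 2$ the GOE satisfies (2) with $c=0$ and with no larger $c$.

**Theorem 1.** *(a) If (2) holds with $c=0$ and $P>0$, then $P\ge P_N^{\rm GOE}$.*

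*(b) If $H$ is nondegenerate and (2) holds with $0<c\le1$, then*
$$P\ge e^{-2N/c},\qquad Z_0/Z\ \ge\ 2^{-N}e^{-(2/c-1)N}.$$
*For each fixed $c$, the exponent $2/c$ in the first bound is optimal.*

Thus the constant $(\ln3)/4$ of [2] is the worst case in a large class of ensembles, and any fixed $c>0$ removes the $N^2$ decay.

The case $c=1$ has a geometric meaning. A field $\phi$ as above, on any manifold, induces the Riemannian metric $\Lambda$. By the Gauss equation [10, Lemma 12.2.1], the sectional curvature of the plane spanned by orthonormal $x,y$ is $E[H(x,x)H(y,y)-H(x,y)^2]$. Since $Z=0$ wherever $H$ is degenerate, Theorem 1 has the following consequence. *If the induced metric has nonnegative sectional curvature, the mean number of minima in any region is at least $(2e)^{-N}$ times the mean number of stationary points.*

For a stationary field on $\mathbb R^N$ with spectral measure $\mu$, the Hessian is independent of the gradient and
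$$E[H_{ij}H_{ln}]=\int k_ik_jk_lk_n\,d\mu(k).$$
We call $H$ *fully symmetric* if, as here, its covariance is invariant under all permutations of the four indices. Then (2) holds with $c=1$, with equality. The Hessian of a stationary field is nondegenerate exactly when $\Lambda$ is invertible.

The natural scale of $\det H$ is
$$\mathcal D=\max\big\{\det E[\xi H]\ :\ E\xi^2\le N,\ E[\xi H]>0\big\},$$
where $\xi$ runs over real random variables. If $M_*$ is the maximizing matrix, we call $M_*^{-1/2}HM_*^{-1/2}$ the *normal form* of $H$. For a landscape it corresponds to a linear change of coordinates.

**Theorem 2.** *If $H$ is nondegenerate and fully symmetric, then*
$$e^{-3N/2}\le \frac{Z_0}{\mathcal D}\le(2\pi)^{-N/2},\qquad e^{-N/2}\le \frac Z{\mathcal D}\le\Big(\frac2\pi\Big)^{N/2}. \tag{3}$$
*Consequently*
$$\Big(\frac{\pi}{2e^3}\Big)^{N/2}\le\frac{Z_0}{Z}\le\Big(\frac e{2\pi}\Big)^{N/2}. \tag{4}$$
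*The upper bounds in (3) are attained by separable fields $\sum_i\phi_i(x_i)$ with independent summands. The lower bounds in (3) are attained, up to factors $e^{o(N)}$, by isotropic fields.*

We next determine when the isotropic answers persist. For $H$ in normal form let
$$\kappa=\frac1N\sum_{i,j,l,n}\big(E[H_{ij}H_{ln}]\big)^2 .$$
For a stationary field in the corresponding coordinates, $\kappa=N^{-1}\iint(k\cdot k')^4d\mu\, d\mu$. It equals $3/(N+2)$ for isotropic fields and $1$ for separable ones.

**Theorem 3.** *Let $H=H_N$ be nondegenerate, fully symmetric and in normal form.*

*(a) For every $N$, $\ P\ge\exp[-(2-\kappa^3/200)N]$.*

*(b) If $\kappa\to0$ as $N\to\infty$, then*
$$P=e^{-2N+o(N)},\qquad Z_0=e^{-3N/2+o(N)},\qquad Z=e^{-N/2+o(N)} .$$
*Moreover, the empirical eigenvalue distribution converges weakly in probability to the density $\frac1{2\pi}\sqrt{\lambda(4-\lambda)}$ on $[0,4]$. This holds both for $H$ conditioned on $H>0$ and for the law weighted by $\det H\,\mathbf 1_{H>0}/Z_0$, which describes the Hessian at a minimum.*

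*In particular, $P=e^{-2N+o(N)}$ if and only if $\kappa\to0$.*

The method also applies to some non-Gaussian landscapes.

**Theorem 4.** *Let $v_1,\dots,v_m$ span $\mathbb R^N$, and let $M=\sum_a\epsilon_av_av_a^T$ with independent uniform signs $\epsilon_a$. Then*
$${\rm Prob}[M>0]\ge e^{-2N},\qquad E[\det M;M>0]\ge e^{-3N/2}E|\det M| .$$
*Consider any finite sum $\sum_aL_a\cos(k_a\cdot x+\theta_a)$ on $\mathbb R^N$, with fixed $L_a,k_a$ and independent uniform phases. Its mean density of nondegenerate minima is at least $e^{-3N/2}$ times its mean density of nondegenerate stationary points.*

The closest results we know for general covariances are the matrix small-ball inequalities of Akbas and Sra [11] and Bansal and Kook [12], which also use determinants as weights. Combined with a shift of the mean, such inequalities are a natural route to bounds of order $e^{-CN}$, but they are not designed to give sharp exponents. Our main observation is that (2) makes a power of the determinant *subharmonic* on the cone of positive matrices.

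Section II develops this observation and proves Theorem 1. Sections III, IV and V prove Theorems 2, 3 and 4. Section VI gives two solvable examples, and Section VII concludes.

## II. The Cone Formulation and the Probability of Positivity

We give real symmetric matrices the inner product $\langle X,Y\rangle={\rm Tr}\,XY$, and write $\|\cdot\|$ for the Hilbert–Schmidt norm. The covariance operator of $H$ is $C(Y)=E[\langle Y,H\rangle H]$. Let $\gamma_1,\dots,\gamma_m$ be its nonzero eigenvalues, with orthonormal eigenvectors $B_a$, and put $A_a=\sqrt{\gamma_a}B_a$. Then
$$H=A(g),\qquad A(z)=\sum_az_aA_a,\qquad C=AA^*,$$
where $g$ is a standard Gaussian vector in $\mathbb R^m$. Thus $P$ is the Gaussian measure of the open convex cone
$$K=\{z:A(z)>0\}.$$

### A. The Normal Form

Under the hypotheses of Theorem 1(a), $K$ is nonempty. The same is true under those of Theorem 1(b). Otherwise, separation gives a nonzero $Y=\sum_iy_iy_i^T$ with $\langle Y,H\rangle=0$ almost surely. For every $x$,
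$$0=E[\langle Y,H\rangle H(x,x)]\ge c\sum_iE[H(x,y_i)^2].$$
Hence $Hy_i=0$ almost surely, contradicting nondegeneracy.

Taking $z=E[\xi g]$ shows that $\mathcal D$ is the maximum of $\det A(z)$ over $z\in K$ with $|z|^2\le N$. A maximizer $z_*$ exists because the determinant vanishes on $\partial K$. It is unique by strict concavity of $\ln\det$, and $|z_*|^2=N$ by homogeneity.

Passing to the normal form preserves $P$, condition (2) and full symmetry, and divides every $Z_k$ by $\mathcal D$. We assume from now on that this has been done, with the notation above referring to the new matrix. Then $A(z_*)=I$, and the Lagrange condition says that $A^*I$ is a multiple of $z_*$. Pairing with $z_*$ shows that the multiple is $1$. Therefore
$$C(I)=I,\qquad {\rm Tr}\,H=z_*\cdot g. \tag{5}$$
Conversely, if $C(I)=I$ then $H$ is in normal form. Indeed $|A^*I|^2=N$, and $\det A(z)\le(z\cdot A^*I/N)^N\le1$ for admissible $z$, with equality at $z=A^*I$.

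In any fixed orthonormal basis of $\mathbb R^N$, set
$$S_{ij}=E[H_{ii}H_{jj}],\qquad T_{ij}=E[H_{ij}^2].$$
By (2) and (5), $S$ is doubly stochastic and $S_{ij}\ge cT_{ij}$. In an eigenbasis of $Y$, with eigenvalues $y_i$, we get $\langle Y,CY\rangle=\sum S_{ij}y_iy_j\le\|Y\|^2$. Hence
$$\gamma_a\le1,\qquad \sum_a\gamma_a=\sum_{ij}T_{ij}\le N/c\quad(c>0). \tag{6}$$

### B. Comparison with the GOE

Let $X$ be a GOE matrix with density proportional to $e^{-\|X\|^2/2}$. Its covariance operator is the identity. By (6) we may write $X=H+W$, where $W$ is an independent centered Gaussian matrix with covariance ${\rm Id}-C$.

The function $f(w)={\rm Prob}[H+w>0]$ is log-concave by Prékopa's theorem [13], and it is positive near $0$. So there is a matrix $L$ with
$$\ln f(w)\le\ln P+\langle L,w\rangle\quad\text{for all }w .$$
We have $Ef(W)=P_N^{\rm GOE}$ and $E[W|X]=({\rm Id}-C)X$. By rotational invariance, $E[X;X>0]$ is a multiple of $I$. Equation (5) then gives
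$$E[Wf(W)]=({\rm Id}-C)\,E[X;X>0]=0 .$$
By Jensen's inequality,
$$P_N^{\rm GOE}\ln P_N^{\rm GOE}\le E[f(W)\ln f(W)]\le P_N^{\rm GOE}\ln P .$$
This proves Theorem 1(a).

The normalization (5) is a relative of the Lewis position and of operator scaling [14]. The use of Jensen's inequality at a barycenter is familiar from convex geometry [15].

### C. The Determinant as a Subharmonic Function

Let $c>0$ and $s=1/c\geq1$. Define
$$u(z)=(\det A(z))^s\quad\text{on }K,\qquad u=0\quad\text{elsewhere}.$$
This function is locally Lipschitz and homogeneous of degree $sN$. At $z\in K$, use an eigenbasis of $A(z)$, with eigenvalues $\lambda_i>0$. Direct differentiation gives
$$|\nabla\ln\det A|^2=\sum_{ij}\frac{S_{ij}}{\lambda_i\lambda_j},\qquad \Delta\ln\det A=-\sum_{ij}\frac{T_{ij}}{\lambda_i\lambda_j}. \tag{7}$$
Therefore
$$\frac{\Delta u}u=s\sum_{ij}\frac{sS_{ij}-T_{ij}}{\lambda_i\lambda_j}\ge0. \tag{8}$$
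Outside $K$ the sub-mean-value inequality is trivial. So $u$ is subharmonic on all of $\mathbb R^m$.

On $K$ we have $-(\Delta-z\cdot\nabla)u\le sNu$. Multiply by $(u-\varepsilon)_+$ and integrate by parts against the Gaussian measure. There is no boundary term, since the test function is supported inside $K$ and all derivatives grow at most polynomially on its support. Letting $\varepsilon\to0$ gives
$$E|\nabla u|^2\le sN\,\|u\|_2^2,\qquad\|u\|_2^2=E\,u(g)^2 . \tag{9}$$

Let $\nu$ be the probability measure with density $\rho=u^2/\|u\|_2^2$ relative to the Gaussian measure, and let $\mathcal E=E_\nu\ln\rho$. Gross's logarithmic Sobolev inequality [16] states that $\mathcal E\le2E|\nabla u|^2/\|u\|_2^2$. Thus $\mathcal E\le2sN$. For $0\le q\le2$, Jensen's inequality gives
$$E[u^q;K]=\|u\|_2^q\,E_\nu\rho^{q/2-1}\ \ge\ \|u\|_2^q\,e^{-(1-q/2)\mathcal E}. \tag{10}$$
Taking $q=0$ yields
$$P\ge e^{-\mathcal E}\ge e^{-2N/c}. \tag{11}$$
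The passage from (9) to (11) is a form of the Gaussian Faber–Krahn principle [17].

To count minima we also need the size of $u$. Subharmonicity and the Cauchy–Schwarz inequality give
$$u(z)\le Eu(z+g)=E\big[u(g)e^{z\cdot g-|z|^2/2}\big]\le\|u\|_2\,e^{|z|^2/2}.$$
At $z=\sqrt s\,z_*$ this reads $\|u\|_2\ge(s/e)^{sN/2}$. Equation (10) with $q=c$ now gives
$$Z_0\ge(s/e)^{N/2}e^{-(2s-1)N}. \tag{12}$$

For the total count we use two elementary bounds, valid for $a>1$:
$$\ln|\det M|\le\frac{\|M\|^2}{2a}+\frac N2(\ln a-1),\qquad Ee^{\|H\|^2/2a}\le\Big(1-\frac1a\Big)^{-sN/2}. \tag{13}$$
The first holds for every complex matrix $M$, by applying the scalar inequality to its singular values. The second follows from (6), because the expectation equals $\prod_b(1-\gamma_b/a)^{-1/2}$.

With $a=s+1$ we obtain $Z\le((s+1)/e)^{N/2}(1+1/s)^{sN/2}$. Since $(1+1/s)^{s+1}\le4$, this and (12) give the second bound in Theorem 1(b).

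For optimality take $H=\sqrt2X+\sqrt c\,\xi I$, where $\xi$ is an independent standard Gaussian variable. For unit vectors $x,y$,
$$E[H(x,x)H(y,y)]=c+2(x\cdot y)^2,\qquad E[H(x,y)^2]=1+(1+c)(x\cdot y)^2,$$
so (2) holds. Positivity requires either $\sqrt c\,\xi>(2-\varepsilon)\sqrt N$ or $\lambda_{\min}(\sqrt2X)>-(2-\varepsilon)\sqrt N$. The second event is a deviation from the semi-circle law, so its probability is exponentially small in $N^2$ [18]. Hence $P=e^{-2N/c+o(N)}$. This completes the proof of Theorem 1.

Two consequences of the case $c=1$ are worth recording.

- **Density of minima.** For a stationary field of variance $\sigma_0^2$, the choice $\xi=-\sqrt N\phi/\sigma_0$ gives $E[\xi H]=\sqrt N\Lambda/\sigma_0$ in the original coordinates. This bounds $\mathcal D$ from below, and (1) and (12) give
$$n_0\ge\Big(\frac N{2\pi e^3\sigma_0^2}\Big)^{N/2}\sqrt{\det\Lambda}.$$
Only the variances of the field and of its gradient enter this bound.

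- **No accumulation of light modes.** Let $E_0$ be the expectation weighted by $u/Z_0$, in normal form. Integration by parts along $z_*$ gives $E_0{\rm Tr}\,H^{-1}=E_0{\rm Tr}\,H$. By Jensen's inequality, the Cauchy–Schwarz inequality and (10),
$$E_0{\rm Tr}\,H\le\ln E_0e^{{\rm Tr}H}\le\ln(\|u\|_2/Z_0)+N\le2N .$$
The mean fraction of eigenvalues below $\lambda$ at a minimum is therefore at most $2\lambda$. This excludes a limiting density with the $\lambda^{-1/2}$ singularity of the conditioned GOE.

## III. Stationary Landscapes: Two-Sided Bounds on the Number of Stationary Points

In this section and the next, $H$ is fully symmetric and in normal form. Then $S=T$ in every orthonormal basis, and
$$\sum_a\gamma_a=N,\qquad C(Y)=\sum_aA_aYA_a\quad\text{for symmetric }Y. \tag{14}$$

The lower bound on $Z_0$ is (12) with $s=1$. By (8), the polynomial $p=\det A$ is harmonic on $K$, and hence everywhere. So $Ep(g+z)=p(z)$ for real $z$, and then for complex $z$. It follows that
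$$Z\ge\big|E[p(g)e^{iz_*\cdot g}]\big|=e^{-N/2}|p(iz_*)|=e^{-N/2}.$$

The two upper bounds are the cases $t=0$ and $t=1$ of
$$\sum_kZ_kt^k\le\Big(\frac{1+t}{\sqrt{2\pi}}\Big)^N,\qquad t\ge0, \tag{15}$$
which we prove by a heat flow. Put $w(x)=x_++t(-x)_+$ and $w_\tau(x)=Ew(x+\sqrt\tau\,\xi)$, with $\xi$ standard Gaussian. For $\tau>0$ the function $w_\tau$ is positive and analytic. Set $h=w_\tau'/w_\tau$ and $\ell=w_\tau''/w_\tau$. We claim that
$$h(x)h(y)+\frac{h(x)-h(y)}{x-y}\le\frac{\ell(x)+\ell(y)}2. \tag{16}$$
At $x=y$ the quotient means $h'(x)$, and equality holds.

To prove (16), write $x=\alpha+r$, $y=\alpha-r$ and $\Psi(\alpha,r)=w_\tau(x)w_\tau(y)$. Then
$$\frac{\Psi_{rr}}\Psi=\ell(x)+\ell(y)-2h(x)h(y),\qquad\frac{\Psi_r}{r\Psi}=2\,\frac{h(x)-h(y)}{x-y}.$$
So (16) says that $\Psi_{rr}\ge\Psi_r/r$, that is, $\Psi$ is convex as a function of $r^2$.

At $\tau=0$, for each $\alpha$, the function $\Psi$ is a nonnegative combination of $(\alpha^2-r^2)_+$ and $(r^2-\alpha^2)_+$. It is therefore convex in $r^2$. The flow adds independent Gaussian variables of variance $\tau/2$ to $\alpha$ and to $r$. Averaging over $\alpha$ clearly preserves convexity.

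For the average over $r$, recall that $(r+\sqrt{\tau/2}\,\xi)^2$ has the law of $(\tau/2)\chi^2_{1+2j}$, where $j$ is Poisson with mean $r^2/\tau$. If $\psi$ is convex, the sequence $E\psi((\tau/2)\chi^2_{1+2j})$ has nonnegative second differences in $j$. This is because raising $j$ by one adds an independent nonnegative variable of fixed law. The second derivative of a Poisson average with respect to its mean is the average of these second differences. Convexity in $r^2$ is thus preserved, which proves (16).

Now let $F(z,\tau)=\prod_iw_\tau(\lambda_i)$, where $\lambda_i$ are the eigenvalues of $A(z)$. The standard formula for the second derivative of the trace of a matrix function gives
$$\frac{\Delta F}F=\sum_{ij}\Big[S_{ij}h(\lambda_i)h(\lambda_j)+T_{ij}\frac{h(\lambda_i)-h(\lambda_j)}{\lambda_i-\lambda_j}\Big]\le\sum_i\ell(\lambda_i)=\frac{2\partial_\tau F}F .$$
Here we used (16) and the fact that $S=T$ is doubly stochastic.

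If $\beta_\tau$ is Brownian motion in $\mathbb R^m$, then $F(\beta_\tau,1-\tau)$ is a nonnegative local supermartingale for $\tau<1$. Fatou's lemma gives $EF(g,0)\le F(0,1)=w_1(0)^N$, which is (15).

For a separable field the normal form is ${\rm diag}(g_1,\dots,g_N)$, and (15) is an equality. The isotropic normal form has $C(Y)=(2Y+I\,{\rm Tr}\,Y)/(N+2)$ and $\kappa=3/(N+2)$. The last assertion of Theorem 2 therefore follows from Theorem 3(b), which is proved next.

## IV. Universality of the Isotropic Exponents and the Constrained Density of States

In terms of the covariance operator, $\kappa N=\sum_a\gamma_a^2$. In particular $\kappa\le1$.

### A. Improvement of the Lower Bound

We sharpen the estimate on $\mathcal E$, with $s=1$. Let $\tilde\rho$ be the Lebesgue density of $\nu$, and let $J=E_\nu[\nabla\ln\tilde\rho\,(\nabla\ln\tilde\rho)^T]$ be its Fisher information matrix. The matrix form of Stam's inequality [19] states that
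$$-E_\nu\ln\tilde\rho\ \ge\ \tfrac12\ln\det(2\pi eJ^{-1}).$$

The density $\tilde\rho$ has a locally Lipschitz gradient and Gaussian decay, so $\int\partial_a\partial_b\tilde\rho=0$. Hence
$$J=-E_\nu\nabla^2\ln\tilde\rho={\rm Id}+2Q,\qquad Q_{ab}=E_\nu{\rm Tr}(H^{-1}A_aH^{-1}A_b).$$
By (7) and (9), ${\rm Tr}\,Q=E_\nu|\nabla\ln u|^2\le N$. By homogeneity, $E_\nu|g|^2=m+2N$. Stam's inequality therefore gives
$$\mathcal E\le N+\tfrac12\ln\det J .$$

Let $\Gamma={\rm diag}(\gamma_a)$ and $0\le\tau\le\frac12$. Apply $\ln\det J\le{\rm Tr}(JY)-m-\ln\det Y$ with $Y={\rm Id}-\tau\Gamma$, and use $-\ln(1-y)\le y+y^2$ for $0\le y\le\frac12$. This gives
$$\mathcal E\le2N-\tau\,{\rm Tr}(Q\Gamma)+\tfrac12\tau^2\kappa N. \tag{17}$$

For $H>0$ we have $1=\langle H^{-1/2}B_aH^{-1/2},H^{1/2}B_aH^{1/2}\rangle$. Multiply by $\gamma_a^2$, sum over $a$, and average under $\nu$. The Cauchy–Schwarz inequality, (6) and (14) give
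$$(\kappa N)^2\le{\rm Tr}(Q\Gamma)\;E_\nu\sum_a\gamma_a^2{\rm Tr}(HB_aHB_a)\le{\rm Tr}(Q\Gamma)\,E_\nu\langle H,CH\rangle\le{\rm Tr}(Q\Gamma)\,E_\nu\|H\|^2 .$$
The entropy inequality and (13) show that
$$E_\nu\|H\|^2\le4\big(\mathcal E+\ln Ee^{\|H\|^2/4}\big)\le10N.$$
So ${\rm Tr}(Q\Gamma)\ge\kappa^2N/10$. Taking $\tau=\kappa/10$ in (17) and using (11) proves Theorem 3(a).

### B. Separation of the Large Modes

Assume now that $\kappa\to0$, and set $\delta=\kappa^{1/3}$. The set $\mathcal L=\{a:\gamma_a>\delta\}$ has $d\le\delta N$ elements. Write
$$H=D+W,\qquad D=\sum_{a\in\mathcal L}g_aA_a,\qquad\chi=\sum_{a\in\mathcal L}g_a^2\ \ge\|D\|^2 .$$
The matrices $D$ and $W$ are independent, and $E\|D\|^2\le\delta N$.

Call a quantity *negligible* if it decays faster than every exponential in $N$. If $U$ is $L\sqrt N$-Lipschitz, Gaussian concentration gives
$$Ee^{t(U(W)-EU(W))}\le e^{t^2\delta L^2N/2}. \tag{18}$$
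For fixed $L$, deviations of $U(W)$ of order $N$ thus have negligible probability. By (13), $E(\det H)^2\le({\rm const})^N$, so such events also contribute negligibly to $Z$.

Similarly, ${\rm Prob}[\chi>RN]\le2^{d/2}e^{-RN/4}$. The event $\chi>RN$ therefore contributes at most $({\rm const}\cdot e^{-R/8})^N$ to $P$ and to $Z$. We discard it, letting $R\to\infty$ after $N\to\infty$. On its complement,
$$E\big[e^{\|D\|^2/2};\chi\le RN\big]\le e^{\delta RN/2}Ee^{(1-\delta)\chi/2}=e^{\delta RN/2}\delta^{-d/2}=e^{o(N)}. \tag{19}$$

Let $\sigma$ be the semi-circle law on $[-2,2]$. We claim that for bounded Lipschitz $f$,
$$\Big\|Ef(W)-I\int f\,d\sigma\Big\|=o(\sqrt N). \tag{20}$$
The proof is a resolvent argument of the kind used to compare Gaussian matrices with free models [20].

Let $G=(H-\zeta)^{-1}$ with $|{\rm Im}\,\zeta|\ge2$, and let $\bar G=EG$. Gaussian integration by parts and (14) give $I+\zeta\bar G=-E[C(G)G]$. The Gaussian Poincaré inequality gives
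$$E\|C(G-\bar G)\|^2=\sum_a\gamma_a^2\,{\rm Var}({\rm Tr}\,B_aG)\le\kappa N .$$
The Stieltjes transform $\omega=\int(x-\zeta)^{-1}d\sigma$ satisfies $1+\zeta\omega+\omega^2=0$. Hence $V=\bar G-\omega I$ satisfies
$$\|\zeta V+C(V)\bar G+\omega V\|\le\sqrt{\kappa N}.$$
Both $|\omega|$ and $\|\bar G\|_{\rm op}$ are at most $\frac12$, so $\|V\|\le\sqrt{\kappa N}$.

The functions $(x-\zeta)^{-1}$ with $|{\rm Im}\,\zeta|\ge2$ span a dense subspace of $C_0(\mathbb R)$, and $E\|H\|^2=N$ controls the tails. This proves (20) with $H$ in place of $W$. The inequality $\|f(H)-f(W)\|\le{\rm Lip}(f)\|D\|$ transfers it to $W$. The second moment bound also gives $N^{-1}E\,{\rm Tr}f(W)\to\int f\,d\sigma$ for unbounded Lipschitz $f$.

### C. Positive Matrices and Their Spectrum

Fix $D$ with $\|D\|^2\le RN$, and put $t={\rm Tr}\,D/N$. Suppose that $f$ is bounded and that $f(x)$ and $xf(x)$ are Lipschitz. By (18) and (20),
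$$\frac1N{\rm Tr}\,(f(W)H)\quad\text{equals}\quad t\int f\,d\sigma+\int xf\,d\sigma$$
to any prescribed accuracy, outside an event of negligible probability, uniformly in $D$. We make two choices of $f$.

First take $f\ge0$ supported in $[-2,-2+\varepsilon]$, with $\int f\,d\sigma=1$. If $H>0$, the trace is nonnegative. Thus $t\ge2-2\varepsilon$ outside a negligible event.

Next take $f(x)=1/(2+\varepsilon+x)$ on $[-2,2]$, extended continuously by constants. If $H>0$, then
$$\ln\det H\le{\rm Tr}(f(W)H)-{\rm Tr}\ln f(W)-N .$$
As $\varepsilon\to0$ we have $\int f\,d\sigma\to1$, $\int xf\,d\sigma\to-1$ and $-\int\ln f\,d\sigma\to\frac12$.

Together these show that, for every $\eta>0$ and outside a negligible event,
$$H>0\quad\Longrightarrow\quad t\ge2-\eta\quad\text{and}\quad\ln\det H\le N\big(t-\tfrac32+\eta\big). \tag{21}$$

For $q\in\{0,1\}$ we have the identity
$$qN\big(t-\tfrac32\big)-\tfrac12\|D\|^2=N\big(\tfrac q2-2\big)-(2-q)N(t-2)-\tfrac12\|D-2I\|^2 .$$
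Combine it with (19) and (21), and let $\eta\to0$ and $R\to\infty$. For each $\varepsilon\ge0$ we obtain
$$E\big[(\det H)^q;\ H>0,\ \|D-2I\|^2\ge\varepsilon N\big]\le\exp\Big[N\Big(\frac q2-2-\frac\varepsilon2\Big)+o(N)\Big]. \tag{22}$$
With $\varepsilon=0$ this matches (11) and (12), giving the stated rates for $P$ and $Z_0$.

With $\varepsilon>0$ it shows that $\|D-2I\|^2/N\to0$ in probability under both laws of Theorem 3(b). Negligible events remain negligible under these laws, so the spectrum of $W$ still converges to $\sigma$. By the Hoffman–Wielandt inequality, the spectrum of $H$ converges to $\sigma$ shifted by $2$.

### D. The Total Number of Stationary Points

Section III gave $Z\ge e^{-N/2}$. For the upper bound we gradually replace $W$ by a deterministic imaginary matrix. Fix $D$ and $\varepsilon>0$; expectations are now over $W$. For $0\le\tau\le1$ let
$$M_\tau=D+\sqrt{1-\tau}\,W+iY_\tau,\qquad G=M_\tau^{-1},\qquad \bar G=EG=\alpha_\tau-ib_\tau,$$
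where $\alpha_\tau,b_\tau$ are real symmetric matrices and
$$Y_0=\varepsilon I,\qquad Y_\tau'=C(b_\tau).$$
The right side of this differential equation is continuous in $\tau$ and locally Lipschitz in $Y>0$. We have $b_\tau=E[GY_\tau G^*]\ge0$, and $C$ preserves positivity by (14). Hence $Y_\tau\ge\varepsilon I$ and $\|G\|_{\rm op}\le1/\varepsilon$, so the solution exists on $[0,1]$.

Let $\Phi(\tau)=E\ln|\det M_\tau|$. Gaussian integration by parts gives
$$\Phi'={\rm Re}\Big[\frac12\sum_{a\notin\mathcal L}E\,{\rm Tr}(GA_aGA_a)+i\,{\rm Tr}(\bar GY')\Big].$$
Adding the terms with $a\in\mathcal L$ changes the sum by at most $\delta N/\varepsilon^2$. By (14) it then becomes $E\,{\rm Tr}(G\,C(G))$. By the Poincaré inequality, replacing $G$ by $\bar G$ costs at most
$$\sum_a\gamma_a{\rm Var}({\rm Tr}\,B_aG)\le\delta N/\varepsilon^4 .$$
Since $C^2\le C$ as operators, we find, uniformly in $D$ and $\tau$,
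$$\Phi'=\tfrac12\langle\alpha,C\alpha\rangle+\tfrac12\langle b,Cb\rangle+o(N)\ \ge\ \tfrac12\|Y'\|^2-o(N).$$
Integration yields
$$\Phi(0)\le\ln|\det(D+iY_1)|-\tfrac12\|Y_1-\varepsilon I\|^2+o(N).$$

Apply the first bound in (13) with $a=1+\varepsilon$, and use $\|Y_1\|^2\le(1+\varepsilon)(\|Y_1-\varepsilon I\|^2+\varepsilon N)$. The terms involving $Y_1$ cancel, leaving
$$\Phi(0)\le\tfrac12\|D\|^2-\tfrac N2+\varepsilon N+o(N).$$

Finally, $|\det H|\le|\det(H+i\varepsilon I)|$, and the logarithm of the right side is $(\sqrt N/\varepsilon)$-Lipschitz. So (18) gives $E[\,|\det H|\mid D]\le e^{\Phi(0)+o(N)}$. Average over $D$ using (19), and let $\varepsilon\to0$. This gives $Z\le e^{-N/2+o(N)}$ and completes the proofs of Theorems 2 and 3.

## V. Random Signs and Cosine Potentials

We now prove Theorem 4. Discard any zero vectors, and put the Gaussian matrix $\sum_a g_av_av_a^T$ in normal form. After this linear change of the vectors, (5) reads
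$$\sum_az^0_av_av_a^T=I,\qquad z^0_a=|v_a|^2 .$$
Consequently $z^0_a\le1$ and $\sum_a(z^0_a)^2=N$.

Let $p(z)=\det\sum_az_av_av_a^T$. Let $u=p$ on the cone $K$ where this matrix is positive definite, and $u=0$ elsewhere. By the Cauchy–Binet formula,
$$p(z)=\sum_{|\mathcal B|=N}\det(v_{\mathcal B})^2\prod_{a\in\mathcal B}z_a .$$
So $p$ is affine in each coordinate. A line parallel to a coordinate axis either misses $K$, or meets it in a half-line at whose endpoint $p$ vanishes. In the second case $u=p_+$ on the line. Thus $u$ is convex in each coordinate, and on the cube $u\ge p$ at every neighbor of a point of $K$.

Put $\nabla_au(\epsilon)=\frac12[u(\epsilon)-u(\epsilon^a)]$, where $\epsilon^a$ has the $a$-th sign reversed. Since $\sum_a\nabla_ap=Np$, we have $\sum_a\nabla_au\le Nu$ on $K$. Therefore
$$\sum_aE(\nabla_au)^2=E\Big[u\sum_a\nabla_au\Big]\le N\|u\|_2^2 .$$
The logarithmic Sobolev inequality on the cube [16] has the same constant $2$ with this gradient. So (10) holds with $\mathcal E\le2N$, giving
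$${\rm Prob}[M>0]\ge e^{-2N},\qquad Eu\ge e^{-N}\|u\|_2 .$$

Apply Jensen's inequality, one coordinate at a time, to independent signs with means $z^0_a$:
$$1=u(z^0)\le E\Big[u(\epsilon)\prod_a(1+z^0_a\epsilon_a)\Big]\le\|u\|_2\,e^{N/2}.$$
On the other hand, Hadamard's inequality gives
$$Ep^2=\sum_{\mathcal B}\det(v_{\mathcal B})^4\le p(z^0)=1 .$$
Hence $Eu\ge e^{-3N/2}\ge e^{-3N/2}E|p|$.

For the cosine potential, let $\Theta(\vartheta)=\sum_aL_ak_a\sin\vartheta_a$ on the torus of phases. Let $\Sigma$ be the set of regular zeros of $\Theta$, and let $J_\Theta=\det(\sum_aL_a^2\cos^2\vartheta_a\,k_ak_a^T)^{1/2}$. Apply the area formula to the map $(x,\vartheta)\mapsto(\vartheta_a-k_a\cdot x)_a$, with $\vartheta\in\Sigma$. The mean density of nondegenerate stationary points of index $j$ is then
$$(2\pi)^{-m}\int_\Sigma\frac{|\det M(\vartheta)|\,\mathbf 1\{\text{index }j\}}{J_\Theta(\vartheta)}\,d{\rm vol},\qquad M(\vartheta)=-\sum_aL_a\cos\vartheta_a\,k_ak_a^T .$$
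Each reflection $\vartheta_a\mapsto\pi-\vartheta_a$ preserves $\Sigma$, its volume and $J_\Theta$, and reverses one term of $M$. Average over all these reflections and apply the inequality just proved, with $v_a=|L_a\cos\vartheta_a|^{1/2}k_a$. This completes the proof of Theorem 4.

## VI. Exactly Solvable Examples

The isotropic field with $N=2$ gives a direct check of the constants. In normal form, $\det H=\frac12g_1^2-\frac14(g_2^2+g_3^2)$, and ${\rm Tr}\,H$ has the sign of $g_1$. Elementary integration gives the following values.

| Quantity | Exact value | Bounds from Theorems 1 and 2 |
|---|---|---|
| $P$ | $\frac12(1-1/\sqrt3)\approx0.211$ | $\ge P_2^{\rm GOE}\approx0.146$ |
| $Z_0$ | $1/(4\sqrt3)\approx0.144$ | $0.049$ to $0.160$ |
| $Z$ | $1/\sqrt3\approx0.577$ | $0.367$ to $0.637$ |

The second example shows how weak the condition $\kappa\to0$ is. Let $\mu$ be uniform on the wave vectors with exactly $r$ nonzero coordinates, each equal to $\pm1$. The landscape is then a sum of terms that each couple $r$ of the $N$ variables. It is in normal form when $\mu$ has total mass $N/r^2$.

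If two such vectors have supports overlapping in $j$ places, the mean of $(k\cdot k')^4$ over their signs is $j+3j(j-1)$. Averaging over the supports gives
$$\kappa=\frac1{r^2}+\frac{3(r-1)^2}{r^2(N-1)} .$$
All conclusions of Theorem 3(b) therefore hold as soon as $r\to\infty$, however slowly. For bounded $r$, the probability $P$ is exponentially larger than $e^{-2N}$.

## VII. Conclusions

We have studied positivity of random matrices without a joint eigenvalue density. The main results are the following.

(i) Among centered Gaussian matrices that can be positive definite and whose quadratic form has nonnegatively correlated values, the GOE is the least likely to be positive definite. For nondegenerate matrices satisfying (2) with $c>0$, the probability is at least $e^{-2N/c}$, and this exponent is optimal.

(ii) In every smooth stationary Gaussian landscape with nondegenerate gradient, the fraction of minima lies between $0.279^N$ and $0.658^N$. At fixed $\mathcal D$ and $\det\Lambda$, separable fields have the most minima and the most stationary points. Isotropic fields have the fewest, to exponential order. Exponential lower bounds on the fraction also hold under nonnegative induced curvature and for cosine potentials with uniform phases.

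(iii) For stationary Gaussian landscapes, the isotropic rate $P=e^{-2N+o(N)}$ holds exactly when $\kappa\to0$. The fraction $e^{-N+o(N)}$ found by Bray and Dean then holds as well, and so does their shifted semi-circle law in normal form.

Each of the four exponents in (3) is optimal, but we have not shown this for the quotients (4). In particular, it remains open whether the isotropic value $e^{-N+o(N)}$ is the smallest possible fraction of minima in a stationary Gaussian landscape.
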